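# Microscopic universality of complex chiral matrix models under small invariant deformations, for every β > 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the quenched eigenvalue process at the origin of the chiral two-matrix model for QCD at fixed chemical potential is unchanged, up to a scale, by a small non-Gaussian term in the action. This term may be any unitarily invariant function of the Dirac matrix and its adjoint whose Hessian is bounded by a small constant and whose third derivative tends to zero. It may be of order $N^2$, and no eigenvalue representation is needed. Weakly coupled polynomial potentials for the two matrices follow as a corollary. The theorem holds for an extension of the model to every index $\beta>0$. For each $\beta$ the limit is the zero set of a random entire function, and it does not depend on the non-Hermiticity parameter $\tau\in[0,1)$.

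---

Random matrix models are predictive because their local spectral statistics do not depend on the chosen weight. For the QCD Dirac operator at zero density this is well understood. The chiral ensemble of [1] describes the eigenvalues near the origin, and a non-critical polynomial potential changes only their scale [2].

A chemical potential $\mu$ moves the eigenvalues into the complex plane [3]. Akemann [4] proposed a Gaussian chiral ensemble of complex eigenvalues and studied the origin at weak and strong non-Hermiticity. He conjectured that more general weights give the same limits. Osborn [5] then found and solved a Gaussian two-matrix model, whose eigenvalue weight reduces to that of [4] at large argument. The expectation that higher invariant terms are irrelevant was repeated for this model in [6], in the regime of fixed $N\mu^2$.

The difficulty is that the Dirac matrix $D$ is not normal. A term such as $\mathrm{Tr}(DD^\dagger)^2$ couples the eigenvalues to the rest of the Schur decomposition, and the orthogonal polynomial method is lost. The universality results for complex spectra that we know of use some additional structure: a weight depending only on the eigenvalues [7], a solvable bi-invariant ensemble [8], a deformation depending only on $\mathrm{Tr}DD^\dagger$ [9], or independent entries [10]. For real spectra, small deformations of Gaussian several-matrix models were treated in [11].

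Here we prove universality at the origin for general small invariant deformations. We work at strong non-Hermiticity and without dynamical quarks. Since the proof uses no determinantal structure, it applies to a family of ensembles with a continuous index $\beta$.

We first define these ensembles. Fix $\beta=2k>0$, $a>-1$, $\tau\in[0,1)$ and an integer $\nu\ge0$. Let $X$ and $Y$ be complex matrices of sizes $(N+\nu)\times N$ and $N\times(N+\nu)$. Put
$$
D=\begin{pmatrix}0&Y\\X&0\end{pmatrix},\qquad S(D)=|D|^2-\tau\,\mathrm{Re\,Tr}D^2+W_N(D),\tag{1}
$$
where $|D|^2=\mathrm{Tr}DD^\dagger$. The partition function is
$$
\mathcal Z_N=\int dD\,d\phi\;e^{-S(D)}\det(X^\dagger X)^{a-\nu}\,
\big|\det(\phi,YX\phi,\dots,(YX)^{N-1}\phi)\big|^{\beta-2},\tag{2}
$$
with $\phi$ on the unit sphere of $\mathbb C^N$. The nonzero eigenvalues $\pm\zeta_1,\dots,\pm\zeta_N$ of $D$ are already in microscopic units.

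For $\beta=2$, $a=\nu$ and $W_N=0$ this is Osborn's model, with $\tau=(1-\mu^2)/(1+\mu^2)$. For other $\beta$ the last factor in (2) is a chiral version of the squared ground state of the matrix model for the fractional quantum Hall effect [12]. Non-Hermitian $\beta$-ensembles have recently been suggested from another direction in [13], a relation we do not study. The values $\beta=1,4$ in (2) should not be confused with ensembles of real or quaternion matrices.

We assume that $W_N$ is real, smooth and invariant under conjugation by $U(N)\times U(N+\nu)$, and that
$$
\sup_D\|\nabla^2W_N\|\le\varepsilon,\qquad \sup_D\|\nabla^3W_N\|\le\eta_N\to0 .\tag{3}
$$
The norms are those of multilinear forms with respect to $|\cdot|$.

**Theorem.** *For every $\beta>0$ and $a>-1$ there is a point process $\Xi_{\beta,a}$ in $\mathbb C$ with the following property. For every $\tau\in[0,1)$ there is an $\varepsilon=\varepsilon(\beta,\tau)>0$ such that, for every $\nu$ and every invariant sequence $W_N$ obeying (3), there are constants $s_N\in[\frac12,2]$ with*
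$$
\{\pm\zeta_j/s_N\}_{j\le N}\ \longrightarrow\ \Xi_{\beta,a}
$$
*in distribution, for the vague topology. If $W_N=0$ one may take $s_N=1$.*

The limit is constructed in Lemma 4. For $\beta=2$ and $a=\nu$ it can be read off at $\tau=0$, $W_N=0$. There the variables $x=\zeta^2$ form a determinantal process with the radial weight $|x|^\nu K_\nu(2|x|)$ [5]. Thus $\Xi_{2,\nu}$ is determinantal in $x$, with kernel
$$
\frac2\pi|xx'|^{\nu/2}\sqrt{K_\nu(2|x|)K_\nu(2|x'|)}\ \sum_{j\ge0}\frac{(xx'^*)^j}{j!\,(j+\nu)!}.\tag{4}
$$

Examples of (3) are finite sums of terms
$$
\lambda N\,\mathrm{Re\,Tr}\prod_r f_r(\mathcal H_r/\sqrt N),\qquad \mathcal H_r\in\{D+D^\dagger,\ i(D-D^\dagger)\},\tag{5}
$$
with Schwartz functions $f_r$ and small $\lambda$ independent of $N$. Indeed, write each $f_r$ as a Fourier integral and use Duhamel's formula. Hölder's inequality then bounds the $p$-th derivative by $C|\lambda|N^{1-p/2}$ for $p=2,3$.

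**Corollary.** *Fix $0<\mu\le1$ and real polynomials $V_1,V_2$ bounded below on $[0,\infty)$. Let $A,B$ be complex $(N+\nu)\times N$ matrices with weight*
$$
\exp\{-N\,\mathrm{Tr}[A^\dagger A+B^\dagger B+\lambda V_1(A^\dagger A)+\lambda V_2(B^\dagger B)]\}.
$$
*For all sufficiently small $\lambda\ge0$, the nonzero eigenvalues of*
$$
\begin{pmatrix}0&iA+\mu B\\ iA^\dagger+\mu B^\dagger&0\end{pmatrix},
$$
*multiplied by a constant of order $\sqrt N$, converge in distribution to the process (4).*

The proof brings $D$ to Hessenberg form. We show that the eigenvalues near the origin are determined by a small corner of this matrix and one further vector. Invariance forces the corner to be Gaussian, with modified parameters. An isospectral map then shows that only the scale matters.

Universality through tridiagonal models [14] was developed for real spectra in [15]. The urn argument in Lemma 4 adapts that of Krishnapur and Virág for the Ginibre ensemble [16]. The map in Lemma 5 is the QR form of the Toda flow [17].

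We use the following standard facts [18]. If a probability density $e^{-S}$ on $\mathbb R^d$ has $c\le\nabla^2S\le c'$, its covariance lies between $1/c'$ and $1/c$. Every 1-Lipschitz function $f$ satisfies
$$
\mathrm{Var}f\le1/c,\qquad P(f-Ef>t)\le e^{-ct^2/2}.\tag{6}
$$
The bounds (6) need only $\nabla^2S\ge c$, and they also hold on convex domains. A net argument gives a useful consequence: an $\ell\times\ell$ matrix whose nonzero entries are distinct centered coordinates has operator norm at most $C\sqrt{\ell/c}$, with probability at least $1-e^{-\ell}$.

*Proof of the Corollary, given the Theorem.* The functions $v_i(x)=V_i(x^2)$ have second derivatives bounded below. For small $\lambda$, convexity of trace functions therefore gives the action a Hessian of at least $N$. The law is symmetric, so $\|A\|,\|B\|\le R_0$ with probability tending to one, where $R_0$ is independent of $\lambda$.

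The same holds after replacing each $v_i$ by an even, smooth, compactly supported function that agrees with it on $[-R_0,R_0]$. The two laws are thus asymptotically equal in total variation. Now multiply the Dirac matrix by $\sqrt{N(1+\mu^2)}/(2i\mu)$ and exchange the two chiral blocks. The modified model becomes (2) with $\beta=2$, $a=\nu$ and $W_N$ of the form (5). ∎

Our first lemma says that (3) survives integration over any number of variables.

**Lemma 1.** *Let $S(x,y)$ be smooth, with $c\le\nabla^2S\le c'$, $\|\nabla_x\nabla_yS\|\le\varkappa$ and $\|\nabla^3S\|\le\eta$. Let $E_y$ be the expectation with weight $e^{-S(x,y)}dx$, and put $\bar S(y)=-\log\int e^{-S}dx$. For a vector-valued function $f(x,y)$, in supremum norms,*
$$
\|\nabla E_yf\|\le\|\nabla_yf\|+\frac\varkappa c\|\nabla_xf\|,\qquad
\|\nabla^2E_yf\|\le C\big(\|\nabla^2f\|+\eta\|\nabla f\|\big).
$$
*Moreover $c\le\nabla^2\bar S\le c'$ and $\|\nabla^3\bar S\|\le C\eta$. The constant $C$ depends only on $c,c'$.*

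*Proof.* Solve $dx=-\nabla_xS(x,y)\,dt+\sqrt2\,dB_t$ with $x(0)=0$, using the same Brownian motion for all $y$. Denote by primes the derivatives in a unit direction $v$ of $y$. Then
$$
\dot x'=-\nabla_x^2S\,x'-\nabla_x\nabla_yS\,v,\qquad
\dot x''=-\nabla_x^2S\,x''-\nabla^2\nabla_xS\,[(x',v),(x',v)].
$$
Hence $|x'|\le\varkappa/c$ and $|x''|\le C\eta$. The chain rule gives the two bounds for $Ef(x(t),y)$. They persist as $t\to\infty$, when this quantity tends to $E_yf$.

Taking $f=\nabla_yS$ bounds $\nabla^3\bar S$. The identity $\nabla^2\bar S=E_y\nabla_y^2S-\mathrm{Cov}(\nabla_yS)$ gives the upper bound on the Hessian. The lower bound is Prékopa's theorem, that marginals of log-concave functions are log-concave, applied to $e^{-S+c|y|^2/2}$. ∎

We now describe the model at finite $N$. Put $M=2N$ and orthonormalize $\phi,D\phi,\dots,D^{M-1}\phi$. Label the resulting vectors in decreasing order, $e_M=\phi,e_{M-1},\dots,e_1$. They lie alternately in the two chiral subspaces, and
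$$
De_j=b_{j-1}e_{j-1}+\sum_{i>j}h_{ij}e_i,\qquad b_j>0\ \ (1\le j<M),\quad b_0=0 .
$$
Here $h_{ij}=0$ when $i-j$ is even. Call this $M\times M$ matrix $H$. Its eigenvalues are the $\pm\zeta_j$. Completing the basis adds $\nu$ columns and $\nu$ zero rows.

For the weight $e^{-|D|^2}$, each $De_j$ is a standard Gaussian vector independent of the earlier ones. So the $h_{ij}$ and the entries of the extra columns are independent standard complex Gaussians. The $b_j^2$ are independent Gamma variables, of shape $\lfloor j/2\rfloor$ for even $j$ and $\lfloor j/2\rfloor+\nu+1$ for odd $j$.

The two determinants in (2) have moduli $\prod_{j\text{ odd}}b_j^2$ and $\prod_jb_j^{\lfloor j/2\rfloor}$. By Lemma 1, integrating out the extra columns preserves invariance and multiplies the bounds (3) by a constant. We may therefore take $\nu=0$, and $H$ has density proportional to
$$
e^{-S(H)}\prod_jb_j^{2\kappa_j-1},\qquad \kappa_j=k\lfloor j/2\rfloor+(a+1)\mathbf 1_{j\text{ odd}} .\tag{7}
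$$
With $g_{ij}=h_{ij}-\tau b_j^*\delta_{i,j+1}$ we have
$$
S=(1-\tau^2)|b|^2+|g|^2+W_N .\tag{8}
$$
This identity also holds for complex $b_j$.

We write $P_\tau$ for the law with $W_N=0$. Under $P_\tau$ the $g_{ij}$ and the variables $\Gamma_j=(1-\tau^2)b_j^2$ are independent, and $\Gamma_j$ is Gamma distributed with shape $\kappa_j$. As a check, $\sqrt{1-\tau^2}\,H$ tends, as $\tau\to1$, to the tridiagonal form of the $\beta$-Laguerre ensemble [14].

Define polynomials $q_i(z)$ and $p_j(z)$ by $q_M=p_1=1$ and
$$
b_{j-1}q_{j-1}=zq_j-\sum_{i>j}q_ih_{ij},\qquad b_jp_{j+1}=zp_j-\sum_{l<j}h_{jl}p_l .\tag{9}
$$
The row vector $q(z-H)$ vanishes except in its first entry, $\chi(z)=\det(z-H)/\prod_jb_j$. Multiplying it by the column $(p_1,\dots,p_n,0,\dots,0)$ gives, for every $n<M$,
$$
\chi=q_nb_np_{n+1}-\sum_{i>n\ge j}q_ih_{ij}p_j .\tag{10}
$$

We turn to the large-$N$ limit, beginning with the vector $q(z)$. A small constant $\delta=\delta(\beta,\tau)$ will be fixed in Lemma 3, and we put $\varepsilon=\delta^2$. Constants $C$ depend only on $\beta,\tau$ unless stated otherwise. Let $\mathcal F_m$ be generated by all the $b_j$ and by the $g_{ij}$ with $j>m$.

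**Lemma 2.** *With probability tending to one as $n\to\infty$, uniformly in $N$,*
$$
(1-\tau^2)b_j^2=\tfrac12kj\,(1+O(\varepsilon))\quad\text{for all }j\ge n.\tag{11}
$$
*On this event let $I=(m',m]$, with $n\le m'<m<M$. The columns in $I$ of $\hat g=E[g\,|\,\mathcal F_m]$ form a matrix of operator norm at most $C\varepsilon\sqrt m$.*

*Proof.* For real numbers $\vartheta_i$, the action is invariant under
$$
g_{ij}\to e^{i(\vartheta_i-\vartheta_j)}g_{ij},\qquad b_j\to e^{i(\vartheta_j-\vartheta_{j+1})}b_j .\tag{12}
$$
Integrating out $g$ leaves $(1-\tau^2)|b|^2+U(b)$. Since $\nabla U=E\nabla_bW_N$, Lemma 1 gives $\|\nabla^2U\|\le C\varepsilon$. By (12), $U$ is even in each $b_j$, so $|\partial_jU|\le C\varepsilon b_j$.

By monotonicity of likelihood ratios, the law of $b_j^2$ given the other $b$'s lies stochastically between the Gamma laws of shape $\kappa_j$ and rates $1-\tau^2\pm C\varepsilon$. Their exponential tail bounds give (11).

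In (8) only $W_N$ couples $b$ to $g$. By Lemma 1, the columns $j\le m$ of $\hat g$ are therefore a $C\varepsilon$-Lipschitz function of the complex vector $b$. If $\vartheta_i=0$ for $i>m$, the map (12) fixes the conditioned entries of $g$, and $\hat g$ transforms covariantly. Differentiating along $t\vartheta$ at $t=0$ gives
$$
\sum_{j\le m}\sum_{i>j}(\vartheta_i-\vartheta_j)^2|\hat g_{ij}|^2\le C\varepsilon^2\sum_{j\le m}(\vartheta_{j+1}-\vartheta_j)^2b_j^2 .\tag{13}
$$
The choice $\vartheta_i=\mathbf 1_{i\le m}$ bounds the rows $i>m$ by $C\varepsilon\sqrt m$ in Hilbert–Schmidt norm.

For $L=1,2,4,\dots$, consider the entries with $i,j\in I$ and $L\le i-j<2L$. Cut this band into pieces of $L$ consecutive columns. The indices of one piece lie in a subinterval of $I$ of length at most $3L$. Take $\vartheta$ of slope one there and constant on either side. Then (13) bounds the Hilbert–Schmidt norm of the piece by $C\varepsilon\sqrt{m/L}$.

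Each row meets at most two pieces, so the whole band has operator norm at most $C\varepsilon\sqrt{m/L}$. The sum over $L$ converges. ∎

Call $x\in\ell^2(\mathbb Z)$ *$m$-admissible* if $x_i=0$ for $i>M$ and $x_{j-1}+\tau x_{j+1}=0$ for all $j\le m$. Such a sequence is determined by $(x_i)_{m\le i\le M}$, has norm comparable to that of this part, and satisfies
$$
|x_{m-r}|\le\tau^{r/2}\|x\|\qquad(r\ge1).\tag{14}
$$
The first recursion in (9), used for $m'<j\le m$, extends $(x_i)_{i\ge m}$ to the indices $i\ge m'$. It thus defines a linear map $\mathcal P_{m',m}(z)$ from $m$-admissible to $m'$-admissible sequences.

Fix a radius $R$. For a power series $x(z)=\sum_rx^{[r]}z^r$ put
$$
\|x\|_R=\sum_rR^r\|x^{[r]}\|,\qquad \omega(x)=\frac{\|x-x(0)\|_R}{\|x(0)\|}.
$$

**Lemma 3.** *Let $n\to\infty$ and $2n\le m_0<M$. Let $x(z)$ be an $\mathcal F_{m_0}$-measurable, $m_0$-admissible power series, with $\omega(x)=O(N^{-1/2})$ with probability tending to one. Then $\omega(\mathcal P_{n,m_0}x)\to0$ in probability.*

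*Proof.* Assume (11). Divide $(n,m_0]$ into blocks $I=(m',m]$ of lengths $\ell\in[\delta m/4,\delta m]$. Consider one block, condition on $\mathcal F_m$, and write $\mathcal P=\mathcal P_{m',m}$.

Define $\mathcal G:\mathbb C^I\to\ell^2(\mathbb Z)$ by
$$
\mathcal Ge_j=b_{j-1}^{-1}\sum_{r\ge0}(-\tau)^re_{j-1-2r}.
$$
Then $\|\mathcal G\|\le Cm^{-1/2}$, and its range lies in the space $V$ of sequences supported on $i<m$. For $x'=\mathcal P(z)x$ and $j\in I$, the recursion reads
$$
b_{j-1}(x'_{j-1}+\tau x'_{j+1})=zx'_j+\tau(b_{j-1}-b_j)x'_{j+1}-\sum_{i>j}x'_ig_{ij}.
$$
The difference $x'-x$ is $\mathcal G$ applied to the right side. Hence
$$
x'=x+(\mathcal N+\mathcal E+z\mathcal B)x',\qquad
\mathcal Nx=-\mathcal G\Big(\sum_{i>j}x_i(g-\hat g)_{ij}\Big)_{j\in I}.\tag{15}
$$
Here $\mathcal E$ collects the terms with $\hat g$ and $b_{j-1}-b_j$. By Lemma 2, $\|\mathcal E\|\le C\varepsilon$ and $\|\mathcal B\|\le Cm^{-1/2}$.

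The restriction $\mathcal N_0=\mathcal N|_V$ involves only entries with $i,j\in I$. So the event $\mathcal A=\{\|\mathcal N_0\|\le C\sqrt\delta\}$ has probability at least $1-e^{-\ell}$.

Let $x$ be a fixed $m$-admissible unit vector, and put
$$
r=\|\mathcal Nx\|,\qquad t=|\langle x,\mathcal Nx\rangle|+\|\mathcal N_0^\dagger x\|.
$$
By (8), the conditional covariance of $g$ is within a factor $1+O(\varepsilon)$ of the standard Gaussian one. Using (11) and (14), for large $m$,
$$
Er^2=(1+O(\varepsilon))\sum_{j\in I}\frac1{(1-\tau^2)b_{j-1}^2}\sum_{\substack{i>j\\ i-j\text{ odd}}}|x_i|^2=\frac{\ell}{km}+O(\delta^2).
$$
The leading term is the same for every $x$, which is the point of the argument.

By (6), $\mathrm{Var}\,r\le C/m$. By (14), $\sum_{j\in I}(1+m-j)|(\mathcal G^\dagger x)_j|^2\le C/m$, and therefore $Et^2\le C/m$.

The increment $\Delta=\mathcal P(0)x-x$ lies in $V$ and satisfies $\Delta=\mathcal Nx+\mathcal N_0\Delta+\mathcal E(x+\Delta)$. On $\mathcal A$, for small $\delta$, this gives
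$$
\|\Delta-\mathcal Nx\|\le C(\sqrt\delta\,r+\varepsilon),\qquad |\langle x,\Delta\rangle|\le C(t+\varepsilon)(1+r).
$$
Consequently
$$
\big|\,\|\mathcal P(0)x\|^2-1-r^2\big|\le C\sqrt\delta\,r^2+C(t+\varepsilon)(1+r).
$$
Put $\Lambda=(1+\ell/km)^{1/2}$. Taking expectations and using Chebyshev's inequality, we obtain
$$
\begin{aligned}
E\,\mathbf 1_{\mathcal A}\|\mathcal P(0)x\|&\le\Lambda(1+C\delta^{3/2}),\\
P\big(\|\mathcal P(0)x\|<\Lambda(1-C\delta^{3/2})\big)&\le C_\delta/m .
\end{aligned}\tag{16}
$$

On $\mathcal A$, equation (15) also gives $\mathcal P(z)=(1+\mathcal R(z))\mathcal P(0)$, where
$$
\mathcal R(z)=(1-\mathcal N_0-\mathcal E-z\mathcal B)^{-1}z\mathcal B,\qquad \|\mathcal R\|_R\le C_Rm^{-1/2},
$$
and the inverse is taken on $V$.

Now let $x(z)$ be the power series entering the block. Apply the first line of (16) to each of its coefficients, and the second line to $x(0)$. On an event $\mathcal A'\subset\mathcal A$ of conditional probability at least $1-C_\delta/m$, we get
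$$
E\,\mathbf 1_{\mathcal A'}\,\omega(\mathcal Px)\le(1+C\delta^{3/2})\,\omega(x)+C_Rm^{-1/2}.
$$
This requires $m$ large in terms of $R$ and $\delta$, but $C$ does not depend on them. Fix $\delta$ so small that $1+C\delta^{3/2}\le(1+\delta/4)^{1/4}$. This factor is then at most $(m/m')^{1/4}$.

The block endpoints grow geometrically, so all the events $\mathcal A'$ hold except with probability $O(1/n)$. On their intersection, iteration bounds the conditional expectation of the final $\omega$ by
$$
(m_0/n)^{1/4}\omega(x)+C_{R,\delta}\sum_m(m/n)^{1/4}m^{-1/2}=O(N^{-1/4}+n^{-1/2}),
$$
where the sum runs over the block endpoints. ∎

We apply the lemma with $m_0=M-1$, where $q_M=1$ and $q_{M-1}=z/b_{M-1}$. For odd $n\to\infty$ with $n<N$ it gives, on $|z|<R$,
$$
(q_i(z))_{i\ge n}=c(z)\,(u+w(z)),\qquad \sup_{|z|<R}\|w(z)\|\to0\ \text{ in probability}.\tag{17}
$$
Here $u$ is the unit vector in the direction of $(q_i(0))_{i\ge n}$, and $c$ has no zeros. At present $c$ is constant; a non-constant $c$ will occur in Lemma 5.

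By parity, $u$ is supported on even indices $i>n$. It depends only on the outer block $O=(H_{ij})_{i,j>n}$, while $w$ depends only on $O$ and $b_n$.

Next we study the other end of the matrix in the Gaussian case. The laws $P_\tau$ are consistent in $N$, so $p_j$ is defined for all $j$. Put $\xi_j=\sum_{l<j}g_{jl}p_l$. For odd $n$ and $\theta\in\mathbb C$ let
$$
\Psi_n=\xi_{n+1}+\theta b_np_n .
$$

**Lemma 4.** *Under $P_\tau$ the limit*
$$
\mathcal K^\tau(z,z')=\lim_{n\to\infty}n^{-1/k}\sum_{j\le n,\ j\text{ odd}}p_j(z)p_j(z')^*
$$
*exists in probability, and $\mathcal K^\tau(0,0)>0$ almost surely. Given $\mathcal K^\tau$, let $F_\tau$ be the centered complex Gaussian entire function with this covariance.*

*If $\tau_n\to\tau<1$ and $\theta_n\to\theta$, then under $P_{\tau_n}$ the function $n^{-1/\beta}\Psi_n$, formed with $\theta_n$, converges in distribution to a positive multiple of $F_\tau$. Moreover, on each disc the suprema of $|b_np_n|$, $|b_np_{n+1}|$ and $(\sum_{j\le n}|p_j|^2)^{1/2}$ are $O(n^{1/\beta})$ in probability.*

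*Proof.* Almost surely $\Gamma_j=\frac12kj(1+O(j^{-1/3}))$. Condition on such a sequence, and work in the Hardy space of a fixed disc. In this proof constants may depend on the sequence, on the disc, and on an upper bound $\tau_1<1$ for $\tau$.

The recursion (9) becomes
$$
p_{j+1}=-\tau p_{j-1}-\xi_j/b_j+\epsilon_j,\qquad \|\epsilon_j\|\le Cj^{-1/3}(\|p_j\|+\|p_{j-1}\|),\tag{18}
$$
where $\epsilon_j$ is determined by the rows before $j$. Define the positive operators
$$
\mathcal K_j=\sum_{l\le j,\ l\equiv j\ (2)}p_lp_l^\dagger,\qquad Q_j=\mathcal K_j+\frac{\tau^2}{1-\tau^2}\,p_jp_j^\dagger .
$$
Given the rows before $j$, the function $\xi_j$ is centered Gaussian with covariance $\mathcal K_{j-1}$.

Let $t_j=\max_{l\le j}\|\mathrm{Tr}\,Q_l\|_{L^2}$. Since $\tau_1<1$, induction in (18) gives
$$
(E\|p_{j+1}\|^4)^{1/2}\le Ct_j/j .\tag{19}
$$
Insert (18) into the identity
$$
Q_{j+1}-Q_{j-1}=\frac{p_{j+1}p_{j+1}^\dagger-\tau^2p_{j-1}p_{j-1}^\dagger}{1-\tau^2}.
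$$
The main term in the conditional mean is $\mathcal K_{j-1}/\Gamma_j$. Therefore
$$
Q_{j+1}=\Big(1+\frac2{kj}\Big)Q_{j-1}+M_j+R_j .\tag{20}
$$
Here $M_j$ has conditional mean zero and $R_j$ is predictable. Their trace norms are bounded in $L^2$ by $Ct_j/j$ and $Ct_jj^{-4/3}$, respectively.

Take traces in (20) and use the orthogonality of $M_j$ to the other terms. The maximum of $l^{-1/k}\|\mathrm{Tr}\,Q_l\|_{L^2}$ over $l\le j$ then increases by at most a factor $1+Cj^{-4/3}$ per step. Hence $t_j\le Cj^{1/k}$. Together with (19), this proves the bounds in probability.

By (20), $j^{-1/k}Q_j$ now converges along odd $j$, in $L^2$ for the Hilbert–Schmidt norm, uniformly in $\tau\le\tau_1$. By (19), $j^{-1/k}\mathcal K_j$ has the same limit. This limit is continuous in $\tau$.

For positivity at zero, let $y_j=|p_j(0)|/\mathcal K_j(0,0)^{1/2}$ for odd $j$. Since $\mathcal K_j(0,0)$ increases, (18) gives, for even $j$,
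$$
y_{j+1}\le(\tau+Cj^{-1/3})y_{j-1}+Cj^{-1/2}|\gamma_j|,
$$
with $\gamma_j$ a standard Gaussian. Hence $\|y_j\|_{L^4}^2\le C/j$. Repeating the computation of (20) at $z=0$ yields
$$
\frac{Q_{j+1}(0,0)}{Q_{j-1}(0,0)}=1+\frac2{kj}+m_j+r_j .
$$
The $m_j$ are martingale differences with $\|m_j\|_{L^2}\le C/j$, and $\|r_j\|_{L^2}\le Cj^{-4/3}$. The series $\sum m_j$, $\sum m_j^2$ and $\sum|r_j|$ converge almost surely, and all the ratios are positive. Thus $j^{-1/k}Q_j(0,0)$ has a positive limit.

Finally, for fixed $L$, iterating (18) gives
$$
\Psi_n=\xi_{n+1}-\theta\sum_{r<L}(-\tau)^r\xi_{n-1-2r}+O_{L^2}\big((\tau_1^L+C_Ln^{-1/3})\,n^{1/\beta}\big).
$$
By (19), we may drop from these $\xi$'s all terms $p_l$ with $l>n-2L$. Given the earlier rows, what remains of them are independent Gaussian functions with covariance $\mathcal K_{n-2L}$. Let $n\to\infty$ and then $L\to\infty$. The limit is $(1+|\theta|^2/(1-\tau^2))^{1/2}F_\tau$. Tightness follows from the Hardy norm bounds on larger discs. ∎

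Let $\Xi(\tau)$ be the zero process of $F_\tau$. We define $\Xi_{\beta,a}=\Xi(0)$.

This process is not trivially empty. At $\tau=0$, restrict $\mathcal K_j$, for odd $j$, to the Taylor coefficients of orders $0$ and $2$. Its determinant is positive for $j\ge3$, and each step multiplies it by $1+|v+\gamma|^2/\Gamma_{j+1}$. Here $v$ is predictable and $\gamma$ is a standard Gaussian in $\mathbb C^2$. Since $|v+\gamma|$ stochastically dominates $|\gamma|$, the determinant is at least a positive random multiple of $j^{2/k}$. So $\mathcal K^0$ has rank at least two, and the conditional zero intensity $\pi^{-1}\partial\bar\partial\log\mathcal K^0(z,z)$ does not vanish identically.

We can now join the two ends, for general $W_N$. Fix a large odd $n$ and let $N\to\infty$. Besides the outer block $O$, the matrix $H$ consists of three parts:

- the corner $Z=(H_{ij})_{i,j\le n}$;
- the block $G=(H_{ij})_{i>n\ge j}$;
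- the column $\varphi=(H_{i,n+1})_{i\le n}=b_ne_n$.

Put $\psi=uG$ and $p=(p_j)_{j\le n}$. Equations (10) and (17) give
$$
\chi/c=-\psi p+\big(w_nb_np_{n+1}-wGp\big).\tag{21}
$$

The action $S$ is still defined when $Z$ is an arbitrary chiral matrix, with blocks $Z_1,Z_2$, and $\varphi$ is an arbitrary vector on the odd indices. It is invariant under the group $U(\frac{n+1}2)\times U(\frac{n-1}2)$, which rotates the odd and the even indices up to $n$.

For fixed $O$, integrate out the part of $G$ orthogonal to $\psi$. By Lemma 1, the resulting invariant action $\bar S(Z,\varphi,\psi)$ has Hessian between two positive constants and third derivative $O(\eta_N)$. There is no invariant linear form. By Schur's lemma, the quadratic Taylor term at zero has the form
$$
\alpha_1|Z_1|^2+\alpha_2|Z_2|^2-2\,\mathrm{Re}(\gamma\,\mathrm{Tr}Z_1Z_2)+\alpha_3|\varphi|^2+\alpha_4|\psi-\theta'\varphi^\dagger|^2 .\tag{22}
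$$
The coefficients range over a compact set, independent of $n$, $N$ and $O$, on which (22) is positive definite. Lemma 1 with $f=\nabla_ZW_N$ shows that $\alpha_1,\alpha_2=1+O(\varepsilon)$.

Now restrict $Z$ and $\varphi$ to Hessenberg form again. The law of $(Z,b_n,\psi)$ given $O$ has density proportional to $e^{-\bar S}\prod_{j\le n}b_j^{2\kappa_j-1}$. By dominated convergence, replacing $\bar S$ by (22) changes this law by $o(1)$ in total variation, uniformly in $O$.

Under the new law, multiply $Z_1$ by $\sqrt{\alpha_1}e^{i\arg\gamma}$ and $Z_2$ by $\sqrt{\alpha_2}$. Restore positivity of the $b_j$ with diagonal phases, and rescale $b_n$ and $\psi$. This produces the Gaussian model with parameter $\tau'=|\gamma|/\sqrt{\alpha_1\alpha_2}$, which is bounded away from one. The polynomials $p_j$ change only by constant factors, bounded above and below, and by the rescaling of their argument. Thus, for a bounded $\theta$,
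$$
\psi p(z)\overset{d}{=}\mathrm{const}\cdot\Psi_n(z/s),\qquad s\in\mathbb C,\quad |s|=(\alpha_1\alpha_2)^{-1/4},\tag{23}
$$
where $\Psi_n$ is taken under $P_{\tau'}$ and the constant is bounded above and below in modulus.

To estimate the bracket in (21), condition on $(O,Z,\varphi)$. By Lemma 1, the conditional mean of $G$, as a function of $(Z,\varphi)$, has bounded first derivative and second derivative $O(\eta_N)$. It is equivariant under the group above. By Schur's lemma it has no constant term, and its linear term is $y\varphi^\dagger$ for a column vector $y$. Hence
$$
EG=y\varphi^\dagger+O\big(\eta_N(|Z|^2+|\varphi|^2)\big),\qquad |y|\le C .
$$
The first term contributes $(wy)b_np_n$ to $wGp$. The remainder tends to zero in probability for fixed $n$. By (6),
$$
E|w(z)(G-EG)p(z)|^2\le C\|w(z)\|^2\|p(z)\|^2 .
$$
Integrating over a circle controls the supremum on smaller discs. With Lemma 4, the bracket in (21) is therefore $\sup\|w\|$ times a quantity that is $O(n^{1/\beta})$ in probability.

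The scale $|s|$ is asymptotically deterministic. To see this, integrate out all of $G$ and denote the coefficients of $|Z_i|^2$ by $\bar\alpha_i(O)$. Integrating the approximation (22) over $\psi$ shows that $\bar\alpha_i=\alpha_i+o(1)$. By Lemma 1, $\bar\alpha_i$ is $C\eta_N$-Lipschitz in $O$.

Given $b_1,\dots,b_n$, the density (7) is uniformly log-concave, because $2\kappa_j\ge1$ for $j>n$. So $\bar\alpha_i$ has conditional variance $O(\eta_N^2)$. The derivative of its conditional mean in $b_j$ is $-\mathrm{Cov}(\bar\alpha_i,\partial_{b_j}S)=O(\eta_N)$. Since $b_1,\dots,b_n$ are tight, there are constants $s_{N,n}\in[\frac12,2]$ with $|s|-s_{N,n}\to0$ in probability.

Finally let $n=n(N)$ tend to infinity so slowly that all these fixed-$n$ errors still vanish, and put $s_N=s_{N,n(N)}$. The radius $R$ is arbitrary. Equations (17), (21) and (23), Lemma 4 and Hurwitz's theorem give two conclusions.

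**(A)** The processes $\{\pm\zeta_j/s_N\}$ are tight. Every subsequential limit is a mixture of rotated copies of processes $\Xi(\tau')$ with $\tau'<1$.

**(B)** Under $P_\tau$ we have $\tau'=\tau$ and $s=1$, so the eigenvalues converge to $\Xi(\tau)$.

The argument for (B) also applies if $P_\tau$ is reweighted by a function of $O$, provided that (17) still holds. We use this in the last step.

**Lemma 5.** *The law of $\Xi(\tau)$ does not depend on $\tau\in[0,1)$.*

*Proof.* Fix $\tau_1<1$ and take $\tau,\tau'\le\tau_1$ with $\tau'=\tau+kt$. It suffices to treat $|t|$ smaller than a constant depending on $\beta,\tau_1$.

Start from (2) with $\nu=0$, $W_N=0$ and parameter $\tau'$. Keep $D$, but replace $\phi$ by
$$
\phi'=T\phi/|T\phi|,\qquad T=e^{tYX}.
$$
On the sphere, $d\phi=|\det T|^{-2}|T^{-1}\phi'|^{-2N}d\phi'$. Since $T$ commutes with $YX$, the last determinant in (2) acquires a factor of modulus $|\det T|^{-1}|T^{-1}\phi'|^{-N}$. Altogether the density is multiplied by
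$$
|\det T|^{-\beta}|T^{-1}\phi'|^{-\beta N},\qquad\text{where }\ |\det T|^{-\beta}=e^{-kt\,\mathrm{Re\,Tr}D^2}.
$$
Let $H$ and $H'$ be the Hessenberg forms built from $\phi$ and $\phi'$. They are unitarily equivalent. The matrix $H$ has law $P_{\tau'}$, while $H'$ has the law
$$
dP\propto\big|e^{-tH'^2}e_M\big|^{-\beta N}dP_\tau .\tag{24}
$$

Put $d=\lfloor\gamma_0N\rfloor$, with $\gamma_0$ small. With probability tending to one,
$$
\|H\|\le R_0\sqrt N,\qquad \|Hx\|\ge c_0\sqrt N\|x\|\quad\text{for }x\in\mathrm{span}(e_M,\dots,e_{M-2d}).\tag{25}
$$
The first bound holds under all $P_\tau$ with $\tau\le\tau_1$, for a common $R_0$. For the second, note that on this subspace the $b_j$ contribute at least $(\min b_j-\tau'\max b_j)\|x\|$, with $j\ge M-2d-1$. The Gaussian entries contribute at most $C\sqrt d\,\|x\|$.

Suppose a matrix $J$ has $\|J\|\le3R_0\sqrt N$. Cauchy's estimate shows that the degree-$d$ Taylor polynomial of $e^{\pm tz^2}$, evaluated at $J$, differs from $e^{\pm tJ^2}$ by at most $2^{-d}e^{36|t|R_0^2N}$. Also $\|e^{\pm tJ^2}y\|\ge e^{-9|t|R_0^2N}\|y\|$. For small $|t|$, the truncation therefore makes an exponentially small relative error on every vector. This has two consequences.

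First, the top $d+1$ basis vectors for $H'$ span $e^{tH^2}\mathrm{span}(e_M,\dots,e_{M-d})$. Each vector in this space is exponentially close, relative to its norm, to the subspace in (25).

Put $m_0=M-d-1$, and let $L$ be the submatrix of $H'$ with rows $i\ge m_0$ and columns $j>m_0$. These columns have no other nonzero entries. So, with probability tending to one, $L$ has a left inverse $L^+$ of norm $O(N^{-1/2})$.

Let $J_0$ be the corresponding submatrix of the identity. The vector $(q_i(z))_{i\ge m_0}$, computed for $H'$, spans the left null space of $L-zJ_0$. This space also contains
$$
x(z)=(q_i(0))_{i\ge m_0}\,(1-zJ_0L^+)^{-1}.
$$
Since $q_M=1$, the two vectors agree up to a zero-free analytic factor on $|z|<R$. The admissible extension of $x$ has $\omega(x)=O(N^{-1/2})$.

Second, let $\pi_d$ be the Taylor polynomial of $e^{-tz^2}$. Then $\pi_d(H')e_M$ depends only on the columns $j>M-d$. Let $E_1$ be the event that these columns have norm at most $R_0\sqrt N$, and let $E_2=\{\|H'\|\le3R_0\sqrt N\}$. Define
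$$
dP'\propto\mathbf 1_{E_1}\,|\pi_d(H')e_M|^{-\beta N}dP_\tau .
$$
We have $P(E_1\cap E_2)\to1$, because $\|H'\|=\|H\|$. Under $P'$, the $b_j$ with $j\le m_0$ and the $g_{ij}$ with $j\le m_0+1$ keep their $P_\tau$ law, and they are independent of the columns $j>M-d$. Hence $P'(E_1\cap E_2)\to1$ as well.

On $E_1\cap E_2$ the two unnormalized densities have ratio $1+o(1)$, uniformly. So $P$ and $P'$ are asymptotically equal in total variation.

The proof of Lemma 3 uses only the $b_j$ and the columns of $g$ with $j\le m_0$. It therefore applies under $P'$ and gives (17). The reweighting in $P'$ depends only on $O$, so by (B) the eigenvalues of $H'$ converge to $\Xi(\tau)$. But they are also the eigenvalues of $H$, which converge to $\Xi(\tau')$. ∎

At $\tau=0$ and $W_N=0$, the law (2) is invariant under $D\to e^{i\vartheta}D$. By (B), $\Xi(0)$ is therefore rotation invariant. By Lemma 5, every mixture in (A) equals $\Xi(0)=\Xi_{\beta,a}$. This proves the Theorem. ∎

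To summarize, at fixed chemical potential a small invariant deformation of the chiral ensemble (2) affects the quenched microscopic spectrum through a single scale, for every $\beta>0$. For $\beta=2$ this establishes Osborn's strong non-Hermiticity process for models with no known eigenvalue representation. We have proved convergence in distribution, not pointwise convergence of correlation functions, and we have not expressed $s_N$ through the macroscopic density. Deformations that are not small, quark determinants, and the limit $\tau\to1$ lie outside the present proof.

---

[1] E. V. Shuryak and J. J. M. Verbaarschot, Nucl. Phys. A **560**, 306 (1993).

[2] G. Akemann, P. H. Damgaard, U. Magnea and S. Nishigaki, Nucl. Phys. B **487**, 721 (1997).

[3] M. A. Stephanov, Phys. Rev. Lett. **76**, 4472 (1996).

[4] G. Akemann, Phys. Rev. Lett. **89**, 072002 (2002), hep-th/0204068.

[5] J. C. Osborn, Phys. Rev. Lett. **93**, 222001 (2004), hep-th/0403131.

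[6] G. Akemann, J. C. Osborn, K. Splittorff and J. J. M. Verbaarschot, Nucl. Phys. B **712**, 287 (2005), hep-th/0411030.

[7] G. Akemann, Phys. Lett. B **547**, 100 (2002), hep-th/0206086; Y. Ameur, H. Hedenmalm and N. Makarov, Duke Math. J. **159**, 31 (2011).

[8] M. Kieburg and H. Kösters, Random Matrices Theory Appl. **5**, 1650015 (2016).

[9] G. Akemann, M. Cikovic and M. Venker, Commun. Math. Phys. **362**, 1111 (2018).

[10] A. Maltsev and M. Osman, arXiv:2310.11429; M. Osman, arXiv:2310.15001; G. Vianna, arXiv:2608.27641.

[11] A. Figalli and A. Guionnet, Acta Math. **217**, 81 (2016).

[12] A. P. Polychronakos, JHEP **04** (2001) 011; S. Hellerman and M. Van Raamsdonk, JHEP **10** (2001) 039.

[13] Z. Xiao, Z. Chen and S. Ryu, arXiv:2609.00164.

[14] I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).

[15] M. Krishnapur, B. Rider and B. Virág, Comm. Pure Appl. Math. **69**, 145 (2016); B. Rider and P. Waters, Probab. Theory Relat. Fields **175**, 97 (2019).

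[16] M. Krishnapur and B. Virág, Int. Math. Res. Not. **2014**, 1441, arXiv:1112.2457.

[17] W. W. Symes, Physica D **4**, 275 (1982).

[18] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976); D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014). The lower covariance bound is the Cramér–Rao inequality.
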